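# Limits of tailored regularizers and a tight oracle lower bound for online combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online combinatorial optimization, a Decision Maker repeatedly picks a set from a family $P$ of subsets of $\{1,\dots,d\}$, and each coordinate pays between $-1$ and $1$. The approachability framework of Kwon (2020) gives a Follow the Regularized Leader algorithm (FTRL) which is optimal for the worst family, and it leaves the regularizer free to be tailored to the family at hand. We determine how far such tailoring can go. Allow an algorithm a description of $Q$ bits, written with full knowledge of $P$, and $Q$ calls to an oracle which maximizes arbitrary functions over $P$. We construct one family on which all such algorithms exceed the minimax regret of that family by a factor of order $\sqrt{\log\log(d/\log Q)}$. This order is optimal for every $Q$ from polynomial to exponential: a single algorithm, which only maximizes linear functions, attains it on all families. In particular, optimality up to a constant factor requires $Q=2^{\Omega(d)}$.

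## 1. Introduction

Blackwell (1956) characterized the convex sets towards which a player can steer the average payoff of a repeated game with vector payoffs. Building on Abernethy et al. (2011), Kwon (2020) turned this theory into a design method. One chooses a convex compact set, the *generator*, whose support function is the quantity to be minimized. One then chooses a regularizer adapted to the generator and runs FTRL.

One application is online combinatorial optimization, where the generator is the convex hull of a family $P$ of subsets of $\{1,\dots,d\}$ of cardinality $m$. The entropic regularizer gives expected regret at most $4m\sqrt{T\log(d/m)}$ after $T$ rounds (Kwon, 2020, Theorem G.4). For $m\le d/2$ and large $T$, this order cannot be improved for the worst family (Koolen et al., 2010). The minimax regret $V_T(P)$ of a given family may be much smaller, and one may hope that a better regularizer always reaches it up to a constant.

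Since $P$ is typically too large to be listed, algorithms use it through optimization or sampling routines (Kalai and Vempala, 2005; Takimoto and Warmuth, 2003). We show that for such algorithms the hope is false, even if they are designed for $P$, and we find the exact order of the loss.

### 1.1. Related work

Koolen et al. (2010) and Audibert et al. (2014) study the regret for the worst family. Fan et al. (2025) compare exponential weights with the minimax regret of each family and obtain a factor $\sqrt{\log d}$. They bound the payoff of each set, whereas we bound that of each coordinate.

For centrally symmetric sets, Srebro et al. (2011) and Gatmiry et al. (2024) prove that a nearly optimal regularizer always exists. The latter authors compute one in exponential time and space. They also show that *verifying* strong convexity can take exponentially many queries to the set of payoffs, and leave open whether this obstacle can be sidestepped. Our lower bound concerns the regret itself, and our set of payoffs is the cube.

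Hazan and Koren (2016) prove oracle lower bounds for experts without linear structure. Weibel et al. (2026) show that few linear optimization calls per round degrade the rate in $T$ in a Euclidean setting. Here the number of calls is large enough for the rate $\sqrt T$. To our knowledge, no unbounded gap with $V_T(P)$ was known in this regime for coordinatewise bounded payoffs.

Several ingredients have precedents. Hiding part of a convex body from an oracle is classical (Bárány and Füredi, 1987). Lemma 3.1 is a martingale relative of the bound for sparse gains of Kwon and Perchet (2016). Section 4.4 adapts the multi-instance method for algorithms with advice (Impagliazzo and Kabanets, 2010; Chung et al., 2020). The function $u\sqrt{\log(e/u)}$ of Section 5 behaves near $0$ like the one governing the maximal variation of bounded martingales (Mertens and Zamir, 1977). Bounding a random combinatorial optimum through its marginals goes back to Meilijson and Nádas (1979).

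### 1.2. Contributions

- Our main contribution is a lower bound. For any $2^Q$ algorithms making $Q$ oracle calls each, we construct one family on which all of them lose a factor of order $\sqrt{\log\log(d/\log Q)}$. The oracle may maximize any function or sample from any weights.
- We deduce the same loss for exactly computed FTRL, with regularizer and parameters chosen from any list of $2^Q$ well-conditioned candidates.
- We show that the lower bound is sharp in both $d$ and $Q$.

The constants are large and not optimized. The hard family is random and has no short description, so the lower bound says nothing about a particular structured family.

### 1.3. Summary

Section 2 presents the model and the results. Section 3 bounds the regret of a union of almost orthogonal sets. Section 4 builds the hard family, and Section 5 gives the matching algorithm. Two auxiliary proofs are postponed to Appendix A.

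### 1.4. Notation

Logarithms are natural unless a base is indicated. We write $\mathcal I=\{1,\dots,d\}$, and $e_p\in\{0,1\}^d$ for the indicator of $p\subset\mathcal I$. The $\varepsilon_t$ are independent uniform signs, and we use the classical inequality
$$\mathbb E|\varepsilon_1+\dots+\varepsilon_n|\ge\sqrt{n/2}.\tag{1}$$
A sequence is *predictable* if its $t$-th term is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. We set $\operatorname{sign}0=1$ and apply $\operatorname{sign}$ to vectors coordinatewise. Throughout, $d,T,Q$ are integers with
$$d\ge4,\qquad T\ge\log d,\qquad Q\ge(dT)^4,$$
and we put
$$\rho=\sqrt{\log\log\left(16+\frac{d}{\log Q}\right)}\ \ge 1.$$

## 2. Online combinatorial optimization with oracle access

We recall the problem, specify how algorithms may use the family, and state the results.

### 2.1. Problem statement

A *family* is a nonempty set $P$ of subsets of $\mathcal I$ with a common cardinality $m\ge1$. We identify it with $\{e_p:p\in P\}$. The Environment fixes $v_1,\dots,v_T\in[-1,1]^d$. At time $t$, the Decision Maker draws $p_t\in P$ and then observes $v_t$. The regret is
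$$\operatorname{Reg}_T=\max_{p\in P}\sum_{t=1}^T\langle v_t,e_p-e_{p_t}\rangle .$$
For an algorithm $\sigma$, let $R_T(\sigma,P)$ be the supremum of $\mathbb E[\operatorname{Reg}_T]$ over all sequences.

In approachability terms, the generator is $\mathcal X=\operatorname{conv}P$ and the vector payoff is $r_t=v_t-\frac1m\langle v_t,e_{p_t}\rangle\mathbf 1$. The support function of $\mathcal X$ at the average payoff equals $\operatorname{Reg}_T/T$ (Kwon, 2020, Proposition G.1).

For a nonempty finite set $\mathcal Z\subset\mathbb R^d$, the *minimax regret* is
$$V_T(\mathcal Z)=\inf\ \sup_{v_1,\dots,v_T\in[-1,1]^d}\ \max_{z\in\mathcal Z}\sum_{t=1}^T\langle v_t,z-x_t\rangle,$$
where the infimum is over rules $x_t=x_t(v_1,\dots,v_{t-1})\in\operatorname{conv}\mathcal Z$. Taking $x_t=\mathbb E[e_{p_t}]$ shows that $V_T(P)$ is the best guarantee of a Decision Maker who knows $P$. If $P$ contains two sets $p\neq p'$, the payoffs $\varepsilon_t\operatorname{sign}(e_p-e_{p'})$ and (1) give
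$$V_T(P)\ge\sqrt{T/2}.\tag{2}$$

### 2.2. Oracles and main result

**Definition 2.1.** A *call* is a total order on the subsets of $\mathcal I$. Its *answer* is the greatest element of $P$. A call is *linear* if it orders sets by $\langle y,e_p\rangle$ for some $y\in\mathbb R^d$, with ties broken lexicographically. A *$Q$-algorithm* knows $d,m,T$ and learns about $P$ only through at most $Q$ calls, chosen adaptively during the game. It may use randomness and unlimited computation.

A linear call evaluates the support function of $\mathcal X$ and one of its subgradients. A general call can also test membership, or sample from $P$ proportionally to positive weights $w(p)$: order the sets by $w(p)/E_p$, where the $E_p$ are independent standard exponential variables.

**Theorem 2.2.** *There are universal constants $c,C>0$ such that the following hold.*

(i) *For every set $\mathcal S$ of at most $2^Q$ $Q$-algorithms, there is a family $P$ with $|P|\ge2$ such that*
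$$R_T(\sigma,P)\ge c\,\rho\,V_T(P)\qquad\text{for all }\sigma\in\mathcal S.$$

(ii) *There is a $Q$-algorithm $\sigma$, making only linear calls, such that*
$$R_T(\sigma,P)\le C\,\rho\,V_T(P)\qquad\text{for every family }P.$$

*Remark 2.3.* In (i), the member of $\mathcal S$ may be selected after inspecting all of $P$, which amounts to $Q$ bits of advice. For $T$ polynomial in $d$, the best factor has order $\sqrt{\log\log d}$ all the way from $Q=(dT)^4$ to $Q=\exp(d^{0.99})$. It is bounded if and only if $\log Q=\Omega(d)$.

Part (i) is proved in Section 4 and part (ii) in Section 5.

### 2.3. Consequence for FTRL algorithms

Given a continuous strictly convex function $g$ on $[0,1]^d$ and positive parameters $\eta=(\eta_t)$, FTRL computes
$$x_t=\operatorname*{arg\,max}_{x\in\mathcal X}\Big\{\Big\langle\eta_{t-1}\sum_{s<t}v_s,\,x\Big\rangle-g(x)\Big\}$$
and draws $p_t$ with $\mathbb E[e_{p_t}]=x_t$. Replacing $v_s$ by $r_s$, as in Kwon (2020), does not change $x_t$, because $\langle\mathbf 1,x\rangle$ is constant on $\mathcal X$.

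Call $g$ *tame* if, for the Euclidean norm, it is $1$-strongly convex and lies uniformly within $1/(dT)$ of a convex function with $\sqrt Q$-Lipschitz gradient. For example, $\sum_ix_i\log x_i$ is tame when $Q\ge(dT)^8$, as is seen by shifting each $x_i$ by $Q^{-1/2}$. The next lemma is proved in Appendix A.1.

**Lemma 2.4.** *For tame $g$ and any $\eta$, there is an algorithm making at most $Q/2$ linear calls whose expected regret exceeds that of FTRL by at most $4\sqrt T$, for every family and sequence.*

**Corollary 2.5.** *For every list of at most $2^Q$ pairs $(g,\eta)$ with $g$ tame, there is a family $P$ with $|P|\ge2$ on which each corresponding FTRL algorithm has worst-case expected regret at least $\frac c7\rho V_T(P)$.*

*Proof.* Apply Theorem 2.2(i) to the algorithms of Lemma 2.4. If $R$ is the worst-case expected regret of one of the exact algorithms, then $R\ge V_T(P)$, and (2) gives $c\rho V_T(P)\le R+4\sqrt T\le7R$. ∎

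## 3. Unions of almost orthogonal sets

The hard family will have $K$ blocks of coordinates at very different scales, each contributing about the same regret. For a product family these contributions add up. We show here that for almost orthogonal sets, their total is only of order $\sqrt K$ times one contribution.

### 3.1. Martingale tools

For a nonempty finite $\mathcal Z\subset\mathbb R^d$, the sequential Rademacher complexity is
$$\mathfrak R_T(\mathcal Z)=\sup\ \mathbb E\max_{z\in\mathcal Z}\sum_{t=1}^T\varepsilon_t\langle w_t,z\rangle,$$
the supremum being over predictable $w_t\in[-1,1]^d$. It is monotone under inclusion, invariant under translation, and subadditive under Minkowski sums. We use two results of Rakhlin et al. (2015):
$$V_T(\mathcal Z)\le2\,\mathfrak R_T(\mathcal Z),\qquad \mathfrak R_T(\mathcal Z)\le\max_{z\in\mathcal Z}\|z\|_1\sqrt{2T\log|\mathcal Z|}.\tag{3}$$

The following bound, proved in Appendix A.2, does not depend on the number of indices.

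**Lemma 3.1.** *Let $b,\lambda,n>0$. For $a$ in a finite set, let $\chi_{ta}\in\{0,1\}$ and $y_{ta}\in\mathbb R$ be predictable, with $\chi_{ta}|y_{ta}|\le b$ and $\mathbb E\sum_{t,a}\chi_{ta}\le nT$. Then*
$$\mathbb E\max_a\sum_{t=1}^T\chi_{ta}(\varepsilon_ty_{ta}-\lambda)\le\frac{b^2}{2\lambda}\log\Big(2+\frac{4n\lambda^2T}{b^2}\Big).$$

### 3.2. Separated collections

Let $K\ge3$ be an integer, let $m_0$ be a positive multiple of $2^K$, and set
$$m_k=2^{-k}m_0,\qquad n_k=2^{K4^k}\qquad(k\ge1).$$
Thus $n_{k+1}=n_k^4$ and $\sum_{k=1}^Km_k<m_0$. Assume $m_0n_K\le d$. Choose disjoint *blocks* in $\mathcal I$, indexed by $k=1,\dots,K$, where block $k$ consists of $m_k$ *rows* of $n_k$ coordinates each. In Sections 3.2 and 4, all vectors vanish outside the blocks, and $z^k$ is the restriction of $z$ to block $k$.

**Definition 3.2.** A finite collection $(\mathcal Z_a)$ of nonempty finite sets is *separated* if, for every $k$:

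- each of their vectors satisfies $\|z^k\|_1\le2m_k$ and $\|z^k\|_2^2\le m_k$;
- $|\langle z^k,\tilde z^k\rangle|\le m_k/n_K$ whenever $z\in\mathcal Z_a$, $\tilde z\in\mathcal Z_{a'}$ and $a\ne a'$.

**Lemma 3.3.** *Let $(\mathcal Z_a)$ be separated and choose $z_a\in\operatorname{conv}\mathcal Z_a$ for each $a$. Whenever the ranks below exist:*

(i) *for $y\in\mathbb R^d$, the $n_K$-th largest of the numbers $\langle y,z_a\rangle$ is at most $\sqrt{2m_0/n_K}\,\|y\|_2$;*

(ii) *for $\|w\|_\infty\le1$, all the numbers $|\langle w,z_a\rangle|$ are at most $5m_1$, and for $2\le k\le K$ the $n_k$-th largest is at most $5m_k$.*

*Proof.* The conditions of Definition 3.2 pass to convex hulls. Let $\bar z$ be the average of $r\le n_K$ vectors $\pm z_a$ with distinct indices. Expanding the square gives
$$\|\bar z^k\|_2^2\le\frac{m_k}r+\frac{m_k}{n_K}\le\frac{2m_k}r.$$
Averaging over the $n_K$ largest values and applying the Cauchy–Schwarz inequality proves (i).

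Block $k$ has $m_kn_k$ coordinates, so $\|\bar z^k\|_1\le m_k\min\{2,\sqrt{2n_k/r}\}$. Average over the $n_k$ largest absolute values, with the corresponding signs. The $n_k$-th is then at most
$$\sum_{l<k}m_l\sqrt{2n_l/n_k}+\sum_{l\ge k}2m_l\le m_0\sqrt{2n_{k-1}^{-3}}+4m_k\le5m_k.$$
Finally, $\|z_a\|_1\le2m_0\le5m_1$. ∎

**Proposition 3.4.** *If $(\mathcal Z_a)$ is separated, then*
$$\mathfrak R_T\Big(\bigcup_a\mathcal Z_a\Big)\le\max_aV_T(\mathcal Z_a)+73Km_0\sqrt T.$$

*Proof.* Fix a predictable sequence $(w_t)$ in the cube and a number $V>\max_aV_T(\mathcal Z_a)$. Put
$$S_t=\sum_{s\le t}\varepsilon_sw_s,\qquad Z_{ta}=\max_{z\in\mathcal Z_a}\langle S_t,z\rangle.$$
Note that $\|w_t\|_2^2\le m_0n_K$.

*Step 1: few indices matter.* Define *checkpoints* by $t_0=0$ and
$$t_{i+1}=\min\big\{t\in(t_i,T]:\|S_t-S_{t_i}\|_2>\sqrt{m_0T}\big\},$$
as long as this set is nonempty. By orthogonality of martingale increments, the expected sum of the squared displacements between consecutive checkpoints is at most $m_0n_KT$. The expected number of checkpoints is thus at most $n_K+1$.

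At each checkpoint $t_i$, select the $n_K$ indices with the largest $Z_{t_ia}$, or all indices if there are fewer. Let $s_a$ be the first time $a$ is selected, with $s_a=T$ if it never is. Call $a$ *active* at time $t$ if $s_a<t$. This is a predictable condition, and the expected number of active indices is at most $n_K(n_K+1)\le n_{K+1}$.

For every $a$ we claim that
$$Z_{s_aa}\le\sqrt{2m_0/n_K}\,\max_t\|S_t\|_2+m_0\sqrt T+2m_0.\tag{4}$$
This is clear if $s_a=0$. Otherwise, let $t_i$ be the last checkpoint strictly before $s_a$. The index $a$ was not selected at $t_i$, so Lemma 3.3(i), applied to maximizers of $\langle S_{t_i},\cdot\rangle$, bounds $Z_{t_ia}$ by the first term. The increase from $t_i$ to $s_a-1$ is at most $\sqrt{m_0T}\sqrt{m_0}$, and the last step adds at most $2m_0$. This proves (4).

Doob's inequality gives $\mathbb E\max_t\|S_t\|_2\le2\sqrt{m_0n_KT}$. Hence the right-hand side of (4) has expectation at most $6m_0\sqrt T$.

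*Step 2: the active indices.* For each $a$, start after time $s_a$ a rule with regret at most $V$ on $\mathcal Z_a$, and feed it the payoffs $\varepsilon_tw_t$. Its guarantee holds for fewer than $T$ rounds, by padding with zero payoffs. Its plays $z_{ta}\in\operatorname{conv}\mathcal Z_a$ are predictable. With $y_{ta}=\langle w_t,z_{ta}\rangle$,
$$Z_{Ta}\le Z_{s_aa}+V+\sum_{t>s_a}\varepsilon_ty_{ta}.\tag{5}$$

At time $t$, rank the active indices by decreasing $|y_{ta}|$. Place the index of rank $r$ in *layer* $k$, where $k$ is the largest element of $\{1,\dots,K\}$ with $n_k\le r$, and $k=1$ if there is none. Let $\chi^k_{ta}$ indicate this placement. By Lemma 3.3(ii), $|y_{ta}|\le5m_k$ in layer $k$. The expected size of layer $k$ is at most $n_{k+1}$, by definition if $k<K$ and by Step 1 if $k=K$.

Set $\lambda=Km_0/\sqrt T$. An index lies in at most one layer at a time, so
$$\max_a\sum_{t>s_a}\varepsilon_ty_{ta}\le\lambda T+\sum_{k=1}^K\max_a\sum_{t}\chi^k_{ta}(\varepsilon_ty_{ta}-\lambda).$$
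By Lemma 3.1, the $k$-th maximum has expectation at most
$$\frac{25m_0\sqrt T}{2K4^k}\log\Big(2+\frac4{25}K^24^kn_{k+1}\Big)\le\frac{25m_0\sqrt T}{K4^k}\log n_{k+1}\le70m_0\sqrt T.$$
With (4) and (5), we obtain $\mathbb E\max_aZ_{Ta}\le V+(6+71K)m_0\sqrt T$. The result follows since $K\ge3$. ∎

## 4. Construction of a hard family

The Environment will play on all blocks simultaneously, as it would against a product family. The family only contains one path through this product, together with decoys. Knowing the path makes the problem easy. However, each step of the path is hidden from the oracle until the payoffs have revealed it.

### 4.1. A random instance

Let $K$ be the largest integer $K\ge3$ such that $2^{5K4^K}\le d/\log Q$. If there is none, then $\rho$ is bounded by a universal constant and Theorem 2.2(i) follows from $R_T\ge V_T$. Otherwise, maximality gives
$$\rho^2\le\log\big(5(K+1)4^{K+1}\big)\le3K.\tag{6}$$

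Use the blocks of Section 3.2 with $m_K=\lceil n_K^3\log Q\rceil$ and $m_0=2^Km_K$. They fit, because $m_0n_K\le n_K^5\log Q\le d$. All our sets will contain exactly one coordinate from each row and no other, so $m=\sum_km_k<m_0$.

We have $T\ge\log d\ge K4^K$. Let $T'\ge T/2$ be the largest multiple of $K4^K$ not exceeding $T$. Divide $\{1,\dots,T'\}$ into $K$ consecutive *phases* of equal length. An *instance* is drawn as follows.

**Labels.** Independently for each row of block $k$, draw a uniform bijection $\ell$ from the row to $\{\pm1\}^{K4^k}$. We read a label as a word of $K$ *letters* from the alphabet $\Sigma_k=\{\pm1\}^{4^k}$.

**Payoffs.** Draw $\varepsilon_1,\dots,\varepsilon_{T'}$ independently of the labels. For each $k$, divide $\{1,\dots,T'\}$ into $K4^k$ consecutive intervals $I_{kl}$ of equal length. Set
$$v_{ti}=\varepsilon_t\,\ell(i)_l\qquad\text{for $i$ in block $k$ and $t\in I_{kl}$}.$$
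All other payoffs are zero. The *winning word* $\omega^k$ is defined by $\omega^k_l=\operatorname{sign}\sum_{t\in I_{kl}}\varepsilon_t$. The payoffs of phase $j$ involve only the $j$-th letters of the labels, and the $j$-th letter of $\omega^k$ depends only on the signs of phase $j$.

**Clouds.** Let $1\le j\le K$ and $\gamma=(\gamma_k)\in\Sigma:=\prod_k\Sigma_k$. In a row of block $k$, the *cell* $(j,\gamma)$ consists of the coordinates whose label starts with the first $j-1$ letters of $\omega^k$, followed by $\gamma_k$. A *sample* of type $(j,\gamma)$ is a set formed by choosing, independently in each row, a uniform coordinate of this cell. The *cloud* $(j,\gamma)$, said to be of *level* $j$, consists of
$$N_j=Q^{3(K-j)}$$
such samples. Given the labels and signs, all samples are independent. We count them with multiplicity.

The family $F$ of the instance is the union of all its clouds. Cells of level $K$ are singletons. Therefore $F$ contains the set $p^*$ of all coordinates whose label is the winning word of their block.

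Since $2|\Sigma|\le n_K\le Q$, an instance has at most $Q^{3K}$ samples, and for $j<K$,
$$\#\{\text{samples of level}>j\}\le2|\Sigma|N_{j+1}\le N_j/Q^2.\tag{7}$$

Finally, draw $M=Q^5$ independent instances on the same blocks, with families $F_1,\dots,F_M$, and let
$$P=F_1\cup\dots\cup F_M.$$

### 4.2. The minimax regret of the family

**Proposition 4.1.** *With probability at least $3/4$, $V_T(P)\le450Km_0\sqrt T$.*

*Proof.* For a sample $u$, let $c_u$ be the expectation of $e_u$ given the labels and signs of its instance. Let $\bar c$ equal $1/n_k$ on block $k$. On each row, both $e_u-c_u$ and $e_u-\bar c$ have $\ell_1$ norm at most $2$ and $\ell_2$ norm at most $1$.

For two different samples $u,u'$, consider
$$\langle e_u^k-c_u^k,\ e_{u'}^k-c_{u'}^k\rangle\quad\text{if they come from the same instance,}$$
$$\langle e_u^k-\bar c^k,\ e_{u'}^k-\bar c^k\rangle\quad\text{otherwise.}$$
Each is a sum over rows of $m_k$ independent centered variables in $[-1,1]$. In the first case this holds conditionally on the labels and signs. In the second case it holds because, after averaging over the labels, a sample chooses independent uniform coordinates in the rows.

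By Hoeffding's inequality, the absolute value exceeds $m_k/n_K$ with probability at most $2\exp(-m_k/(2n_K^2))\le2Q^{-n_K/2}$. There are at most $Q^{3K+5}$ samples. The probability that this happens for some pair and some block is thus at most $KQ^{6K+10-n_K/2}\le1/4$. Assume from now on that it does not.

Within one instance, the singletons $\{e_u-c_u\}$ are separated. By Proposition 3.4, their union has complexity at most $73Km_0\sqrt T$. Moreover, $c_u^k$ has $\ell_1$ norm $m_k$ and is determined by $(j,\gamma_k)$, so it takes at most $K2^{4^k}$ values. By (3) and subadditivity, the set of the $c_u$ has complexity at most
$$\sum_{k=1}^Km_k\sqrt{2T(\log K+4^k)}\le m_0\sqrt{2T}\big(\sqrt{\log K}+K\big)\le3Km_0\sqrt T.$$
Hence $V_T(F_a)\le2\mathfrak R_T(F_a)\le152Km_0\sqrt T$ for every $a$.

The collection $(F_a-\bar c)_a$ is also separated. A second application of Proposition 3.4 gives $\mathfrak R_T(P)\le225Km_0\sqrt T$, and (3) concludes. ∎

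### 4.3. One algorithm against one instance

For a run against the payoffs of an instance, define
$$D=\sum_{t=1}^T\langle v_t,e_{p^*}-e_{p_t}\rangle\in[-2m_0T,\,2m_0T].$$

**Proposition 4.2.** *Let $F'$ be a fixed, possibly empty, set of subsets of cardinality $m$. Draw one instance and run a $Q$-algorithm on $F\cup F'$ against its payoffs. Then*
$$\mathbb E[D]\ge\mu:=\tfrac12K^{3/2}m_0\sqrt T-2m_0.$$

*Proof.* By conditioning on its internal randomness, we may assume that the algorithm is deterministic. By (1), the expected payoff of $p^*$ is
$$\sum_{k=1}^Km_k\sum_{l=1}^{K4^k}\mathbb E\Big|\sum_{t\in I_{kl}}\varepsilon_t\Big|\ge\sum_{k=1}^Km_k\sqrt{K4^kT'/2}\ge\tfrac12K^{3/2}m_0\sqrt T.$$
It remains to bound the expected payoff of the algorithm by $2m_0$.

Let $F^{(j)}$ be the union of $F'$ and the clouds of level at most $j$. The *$j$-th simulation* is the run of the algorithm on $F^{(j)}$, against the same payoffs, until the end of phase $j$. We claim that it agrees with the true run up to that time with probability at least $1-1/Q$. For $j=K$ there is nothing to prove.

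Let $j<K$. A sample $u$ of level greater than $j$ *interferes* if, for some call of the $j$-th simulation, it is strictly greater than the answer. If no sample interferes, the two runs agree. Fix one such sample $u$, specified by its type and its number within its cloud.

Let $\gamma^*$ consist of the $j$-th letters of the winning words. Condition on all signs, on the first $j$ letters of all labels, and on all clouds of level at most $j$ other than $(j,\gamma^*)$. This fixes the payoffs until the end of phase $j$.

Under this conditioning, $u$ and the $N_j$ samples of the cloud $(j,\gamma^*)$ are independent and identically distributed. Indeed, clouds of level at most $j$ do not depend on the remaining letters. These letters make the cell of $u$ a uniformly random subset, of fixed size, of the cell $(j,\gamma^*)$, independently in each row.

Now run the algorithm on $F^{(j)}\cup\{u\}$ until the end of phase $j$. Say that one of these $N_j+1$ samples is *marked* if it is returned as an answer and differs, as a set, from the other $N_j$. At most $Q$ samples are marked. The run is a symmetric function of the samples, so $u$ is marked with probability at most $Q/(N_j+1)$.

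If $u$ interferes, then $u\notin F^{(j)}$. The new run follows the $j$-th simulation until the first call at which $u$ is greater than the answer, and that call returns $u$. Thus $u$ is marked. A union bound and (7) prove the claim.

For $t$ in phase $j$, let $\hat p_t$ be the action of the $j$-th simulation. The clouds in $F^{(j)}$ use only the first $j-1$ letters of the winning words. Hence $\varepsilon_t$ is independent of the labels, $F^{(j)}$ and the earlier signs taken together, and $\mathbb E\langle v_t,e_{\hat p_t}\rangle=0$. By the claim, $\mathbb E\langle v_t,e_{p_t}\rangle\le2m_0/Q$. Summing over $t\le T'\le Q$ finishes the proof. ∎

### 4.4. Many algorithms against one family

An algorithm with advice could simply be told $p^*$. This is why $P$ contains many instances. We need a failure probability small enough for a union bound over $\mathcal S$.

**Proposition 4.3.** *For every $Q$-algorithm $\sigma$, we have $R_T(\sigma,P)\ge\mu-6m_0$ with probability at least $1-3e^{-2Q}$ over the $M$ instances.*

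*Proof.* We may assume that $\sigma$ makes exactly $Q$ calls. Let $q=Q^2$ and draw independent uniform indices $a_1,\dots,a_q\in\{1,\dots,M\}$. In run $i$, restart $\sigma$ on $P$ with fresh internal randomness, against the payoffs of instance $a_i$. Let $D_i$ be the resulting value of $D$.

Given the instances, the $D_i$ are independent and have mean at most $R_T(\sigma,P)$. By Hoeffding's inequality,
$$\frac1q\sum_{i=1}^qD_i\le R_T(\sigma,P)+m_0\tag{8}$$
except with probability $e^{-q/(8T^2)}\le e^{-2Q}$.

The *record* of a run lists its payoffs, its set $p^*$, and, for each call, the answer and the least index $a$ such that $F_a$ contains it. This takes at most $2dT+d+Q(d+5\log_2Q)\le Q^2$ bits. Let $\mathcal H_i$ be generated by the indices, internal randomness and records of the first $i$ runs. Then $D_i$ is $\mathcal H_i$-measurable.

Fix the indices and internal randomness of the first $i-1$ runs, and a possible value of their records. This determines all their calls. The event that these records occur is a conjunction of conditions on individual instances:

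- each instance used has the listed payoffs and set $p^*$;
- for each call, no $F_a$ contains a set greater than the listed answer;
- the listed family contains that answer, and no family of smaller index does.

It is therefore a product event $\prod_a\mathcal E_a$. Write $\alpha_a=\mathbb P(\mathcal E_a)$, and call the records *rare* if $\prod_a\alpha_a<e^{-M/T}$. They have at most $2^{Q^4}$ possible values, and $M/T\ge4Q^4$. The probability of meeting rare records for some $i\le q$ is thus at most $q2^{Q^4}e^{-4Q^4}\le e^{-2Q}$.

Given $\mathcal H_{i-1}$, the instances remain independent. The law of instance $a$ is at total variation distance $1-\alpha_a$ from its original law. Condition further on $a_i=a$ and on the other instances, and apply Proposition 4.2 with $F'=\bigcup_{a'\ne a}F_{a'}$. Averaging over $a$ gives
$$\mathbb E[D_i\mid\mathcal H_{i-1}]\ge\mu-\frac{4m_0T}M\sum_a(1-\alpha_a)\ge\mu-\frac{4m_0T}M\log\frac1{\prod_a\alpha_a}.$$
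This is at least $\mu-4m_0$ unless the records are rare.

By the Azuma–Hoeffding inequality, the average of the $D_i$ falls below the average of these conditional means by more than $m_0$ with probability at most $e^{-q/(8T^2)}\le e^{-2Q}$. Hence $\frac1q\sum_iD_i\ge\mu-5m_0$ except with probability $2e^{-2Q}$. Combining with (8) gives the result. ∎

*Proof of Theorem 2.2(i).* Since $2^Q\cdot3e^{-2Q}\le1/4$, some realization of $P$ satisfies both the bound of Proposition 4.1 and that of Proposition 4.3 for every $\sigma\in\mathcal S$. We may assume $\mathcal S\neq\emptyset$. As $K^{3/2}\sqrt T\ge K^22^K\ge32$, each $\sigma\in\mathcal S$ satisfies
$$R_T(\sigma,P)\ge\tfrac12K^{3/2}m_0\sqrt T-8m_0\ge\tfrac14K^{3/2}m_0\sqrt T\ge\frac{\sqrt K}{1800}V_T(P).$$
The regret is positive, so $|P|\ge2$. Inequality (6) concludes. ∎

## 5. A matching algorithm

We now check that the lower bound cannot be raised. Small families can be listed. For large ones, we compare an FTRL algorithm directly with $V_T(P)$.

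Let $|P|\ge2$ and $p_0\in P$. For $i\in p_0$, replace $x_i$ by $1-x_i$ and $v_{ti}$ by $-v_{ti}$. This preserves regret, tameness and linear optimization. In the new coordinates, used in Sections 5.1 and 5.2, we have $0\in P\subset\{0,1\}^d$. Define
$$\psi(u)=u\sqrt{\log(e/u)},\quad\psi(0)=0,\qquad\Gamma=\max_{x\in\mathcal X}\sum_{i=1}^d\psi(x_i/2).$$
Differentiation shows that $\psi$ is increasing and concave on $[0,1]$, and that for $0<u\le1$,
$$u\le\psi(u)\le1,\qquad\frac1{2\psi(u)}\le-\psi''(u)\le\frac3{4\psi(u)}.\tag{9}$$
Two distinct sets of equal cardinality differ in at least two coordinates, so $1\le\Gamma\le d$.

### 5.1. The regularizer

**Proposition 5.1.** *The function $g(x)=-8\sum_i\psi(d^{-2}+x_i/2)$ is tame. FTRL with $g$ and $\eta_t=\sqrt{8/t}$ has expected regret at most $12\Gamma\sqrt T$.*

*Proof.* Write $\psi_i=\psi(d^{-2}+x_i/2)\in[d^{-2},1]$. By (9), the Hessian of $g$ is diagonal with $i$-th entry in $[1/\psi_i,\,3/(2\psi_i)]\subset[1,\sqrt Q]$. Thus $g$ is tame.

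On $\mathcal X$, subadditivity of $\psi$ gives $\sum_i\psi_i\le\Gamma+d\psi(d^{-2})\le2\Gamma$. The values of $g$ on $\mathcal X$ therefore differ by at most $\Delta=16\Gamma$. Also, $\sum_iw_i^2/\psi_i\ge\|w\|_1^2/(2\Gamma)$ by the Cauchy–Schwarz inequality. So $g$ is $\kappa$-strongly convex on $\mathcal X$ for $\|\cdot\|_1$, with $\kappa=1/(2\Gamma)$.

Under these two conditions, and for payoffs in $[-1,1]^d$, Lemma 3.3 of Kwon (2020) states that FTRL with $\eta_t=\sqrt{\Delta\kappa/t}$ has regret at most $2\sqrt{\Delta T/\kappa}$. This equals $8\sqrt2\,\Gamma\sqrt T$. ∎

### 5.2. Comparison with the minimax regret

**Proposition 5.2.** *We have $(\log|P|)^2\le8d\Gamma$ and*
$$V_T(P)\ge\frac{\Gamma\sqrt T}{62\sqrt{1+\log\log(ed/\Gamma)}}.$$

*Proof.* Let $\bar x$ be the average of the points of $P$. A Bernoulli variable of mean $s$ has entropy at most $s\log(e/s)\le2\sqrt s$. By subadditivity of entropy and (9), $\log|P|\le2\sum_i\sqrt{\bar x_i}\le2\sqrt{2d\Gamma}$.

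For the second claim, let $x$ attain $\Gamma$. Since $0\in P$, the point $u=x/2$ is the mean of a distribution $\pi$ on $P$. Set
$$\Lambda=\log(ed/\Gamma),\qquad L=\lceil\Lambda/8\rceil,\qquad H=\sum_{l=1}^L\frac1l,\qquad\tau_l=\Big\lceil\frac T{2lH}\Big\rceil.$$
From $1\le\Lambda\le1+T$ and $T\ge2$, we get $L\le\min\{\Lambda,T/2\}$. Thus $H\le1+\log\Lambda$ and $\sum_l\tau_l\le T$.

The Environment draws $2^L$ independent points from $\pi$ and plays stages $l=L,\dots,1$. At the start of stage $l$, there are $2^l$ survivors. They are split by index into two halves, with averages $Y^+$ and $Y^-$. For $\tau_l$ rounds the payoff is $\varepsilon_t\operatorname{sign}(Y^+-Y^-)$. The half designated by the sign of the sum of these $\varepsilon_t$ survives, a fair coin deciding if the sum is zero. Any remaining rounds have zero payoff.

Every Decision Maker has expected payoff zero. Given the points and the play up to the end of stage $l$, the final survivor is uniform in the surviving half. By (1), its expected payoff during that stage is at least
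$$\tfrac12\sqrt{\tau_l/2}\ \mathbb E\|Y^+-Y^-\|_1.$$
The indices of the survivors do not depend on the points, so the $2^l$ survivors are independent with law $\pi$. If $u_i\le2^{-l}$, the event that exactly one of them has $i$-th coordinate $1$ gives
$$\mathbb E|Y_i^+-Y_i^-|\ge2u_i(1-u_i)^{2^l-1}\ge2u_i/e.$$
For $u_i>0$, let $l_i=\lfloor\log_2(1/u_i)\rfloor\ge1$. Summing over stages and using $\sum_{l\le n}l^{-1/2}\ge\sqrt n$ yields
$$V_T(P)\ge\frac{\sqrt T}{2e\sqrt H}\sum_{i:\,u_i>0}u_i\sqrt{\min\{L,l_i\}}.$$

If $\log(e/u_i)>4\Lambda$, then $\psi(u_i)\le2\sqrt\Lambda\,e^{1-4\Lambda}\le\Gamma/(2d)$. The other coordinates therefore carry at least half of $\Gamma=\sum_i\psi(u_i)$. For each of them,
$$\log(e/u_i)\le\min\{4\Lambda,3l_i\}\le32\min\{L,l_i\}.$$
The sum above is thus at least $\Gamma/(2\sqrt{32})$, and $4e\sqrt{32}<62$. ∎

### 5.3. Definition and analysis of the algorithm

*Proof of Theorem 2.2(ii).* One linear call, with weights $\pm1$ on the first $i$ coordinates and $0$ elsewhere, decides whether a given element of $\{0,1\}^i$ extends to a point of $P$. A depth-first search therefore lists $P$ with at most $2d|P|$ calls.

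Before the first round, the algorithm runs this search for at most $Q/2$ calls. If the search ends, it knows $P$ and follows a rule with regret at most $2V_T(P)$.

Otherwise $|P|>Q/(4d)\ge\sqrt Q$. The algorithm takes any answer received as $p_0$ and runs the FTRL algorithm of Proposition 5.1, implemented as in Lemma 2.4. This uses at most $Q/2$ further calls and has expected regret at most $16\Gamma\sqrt T$. By Proposition 5.2, $d/\Gamma\le32(d/\log Q)^2$. Hence $ed/\Gamma\le(16+d/\log Q)^4$, and
$$1+\log\log(ed/\Gamma)\le1+\log4+\rho^2\le4\rho^2.$$
The second part of Proposition 5.2 now gives $16\Gamma\sqrt T\le1984\,\rho\,V_T(P)$. ∎

## Appendix A. Postponed proofs

### A.1. Proof of Lemma 2.4

We use the Frank–Wolfe method (Jaggi, 2013, Theorem 1). Let a convex function have $\beta$-Lipschitz gradient on a convex compact set of Euclidean diameter $\delta$. After $n\ge1$ linear optimizations, the method returns a convex combination of its starting point and the answers, whose value is within $2\beta\delta^2/(n+2)$ of the minimum.

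In each round, obtain a starting point with one call. Then perform $n=\lfloor Q/(2T)\rfloor-1$ steps on the FTRL problem, with $g$ replaced by its smooth approximation. Since $\delta^2\le d$, the output $\tilde x_t$ solves the original problem up to an error of
$$\frac{2\sqrt Q\,d}{Q/(2T)}+\frac2{dT}\le\frac6{dT}.$$
Strong convexity gives $\|\tilde x_t-x_t\|_2^2\le12/(dT)$, so $\|\tilde x_t-x_t\|_1\le4/\sqrt T$. Draw $p_t$ according to the convex combination found. Over $T$ rounds, this uses at most $Q/2$ calls and changes the expected regret by at most $4\sqrt T$. ∎

### A.2. Proof of Lemma 3.1

Let $W_a=\sum_t\chi_{ta}(\varepsilon_ty_{ta}-\lambda)$ and $\theta=2\lambda/b^2$. Since $\cosh(\theta b)\le e^{\theta^2b^2/2}=e^{\theta\lambda}$, successive conditioning gives $\mathbb E[e^{\theta W_a}]\le1$. With $f(s)=e^s-1-s\ge0$, it follows that
$$\sum_a\mathbb E[f(\theta W_a)]\le-\theta\sum_a\mathbb E[W_a]\le\theta\lambda nT.$$
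Because $e^s\ge2s$ for all real $s$, we have $e^s\le2+2f(s)$. Therefore
$$\mathbb E\exp\big(\theta\max_aW_a\big)\le2+2\theta\lambda nT,$$
and Jensen's inequality gives the result. ∎
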